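\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PWidth}{\operatorname{PWidth}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Pyramidal Width Can Increase Superexponentially\\ Under Vertex Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

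\maketitle

\begin{abstract}
Lacoste-Julien and Jaggi conjectured that inserting a vertex never increases
the pyramidal width of a polytope. Zhao found a counterexample, and Pe\~na and
Wirth showed that the relative increase is unbounded. We determine how fast it
can grow with the dimension and the size of the coordinates. For
$d$-dimensional polytopes with vertices in $\{0,\ldots,k\}^d$, the largest
factor by which one insertion can increase pyramidal width is
\[
\Bigl(\frac{k\sqrt d}{2}\Bigr)^{d}\exp\bigl(O(d^{0.525}\log d)\bigr),
\]
uniformly in $d\geq3$ and $k\geq1$. The factor is therefore
$d^{d/2}2^{-d+o(d)}$ for $0/1$-polytopes, and $\Theta(k^d)$ in each fixed
dimension. In our $0/1$ examples, one new vertex raises the width from nearly
the smallest possible value to an inverse polynomial in $d$. The examples have
$d+3$ vertices, which is the minimum. The proof realizes suitable planar Gale
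diagrams by means of a perturbed Paley matrix.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Several variants of the Frank--Wolfe method converge linearly for smooth,
strongly convex objectives on a polytope. In the analysis of Lacoste-Julien and
Jaggi \cite{lj2015}, the polytope enters the rate through the ratio of its
\emph{pyramidal width} to its diameter. They conjectured
\cite[Section~3.1, footnote~7]{lj2015} that the width cannot grow when a vertex
is added and all earlier vertices survive. The unit cube has width $1/\sqrt d$,
so every $0/1$-polytope would inherit that lower bound.

Zhao \cite{zhao2026} refuted the conjecture with six integer points in $\R^3$,
for which the width grows by a factor of about $1.41$. That paper points out
that its example is not a $0/1$-polytope, and it leaves restricted families
open. Pe\~na and Wirth \cite{pw-subtle} then gave a simple example in which the
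factor is arbitrarily large; see also \cite[Section~7]{pw-calculus}.
Separately, $0/1$-polytopes of very small width are known
\cite{av1997,rs2022,dopp2024}. Completing one of them to the cube must increase
the width at some step. The completion can take exponentially many steps,
however, so this argument does not produce a large single step.

We determine the size of the largest single step. There are three
contributions.
\begin{enumerate}[(i)]
  \item We construct $0/1$-polytopes $P\subset Q$ in $\R^d$ that differ by one
  vertex and satisfy $\PWidth(P)\leq2^{d+o(d)}d^{-d/2}$ and
  $\PWidth(Q)\geq d^{-O(1)}$.
  \item We extend the construction to vertices in $\{0,\ldots,k\}^d$, for all
  $d\geq3$ and $k\geq1$, with an error term independent of $k$.
  \item We prove that the resulting factor is optimal up to $e^{o(d)}$, and
  that neither the restriction $d\geq3$ nor the number of vertices can be
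  improved.
\end{enumerate}
As a by-product, we determine to the same precision the smallest distance
between two disjoint lattice polytopes in $[0,k]^d$, a quantity studied in
\cite{dopp2024,dp2026}.

Section~\ref{sec:background} fixes notation and lists the results we quote.
Section~\ref{sec:counterexamples} states the main theorem and describes the
combinatorics of the examples. Section~\ref{sec:certification} turns that
description into bounds on facial distance. Section~\ref{sec:matrices} builds
the required integer matrices, and Section~\ref{sec:evaluation} constructs and
evaluates the polytopes.

\section{Pyramidal width and facial distance}
\label{sec:background}

Unless marked otherwise, vector norms are Euclidean and matrix norms are
spectral. Constants in $O(\cdot)$ are absolute. We write $e_1,e_2,\ldots$ for
the standard basis vectors and $\one$ for the all-ones vector.

The \emph{facial distance} of a polytope $R$ with vertex set $V(R)$ is
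\[
\delta(R):=\min_F\ \dist\bigl(F,\conv(V(R)\setminus F)\bigr),
\]
where $F$ runs over the nonempty proper faces of $R$. Pe\~na and Rodr\'iguez
\cite[Theorems~1 and~2]{pr2019} proved that it equals the pyramidal width of
$V(R)$:
\begin{equation}
\PWidth(R)=\delta(R).
\label{eq:equivalence}
\end{equation}
We use pyramidal width only through this identity, so the reader may take it as
the definition.

We quote two further theorems. Deza, Mart\'inez-Rubio, Pe\~na and Wirth
\cite[Theorem~1.1]{dmpw2026} proved a bound which implies that every polytope
$R$ of dimension $d\geq2$ satisfies
\begin{equation}
\delta(R)\leq\sqrt{2/d}\,\diam(R).
\label{eq:diameter}
\end{equation}
Baker, Harman and Pintz \cite{bhp2001} proved that $[t-t^\theta,t]$ contains a
prime for every sufficiently large $t$, where
\[
\theta:=0.525.
\]

A \emph{lattice $(d,k)$-polytope} is a polytope with vertices in
$\{0,\ldots,k\}^d$. An \emph{insertion pair} $(P,Q)$ consists of two
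$d$-dimensional polytopes in $\R^d$ with $V(Q)=V(P)\cup\{v\}$ for some
$v\notin P$. Let $\rho(d,k)$ be the maximum of $\PWidth(Q)/\PWidth(P)$ over all
insertion pairs of lattice $(d,k)$-polytopes. The conjecture of \cite{lj2015}
predicted $\rho(d,k)\leq1$. The correct scale turns out to be
\[
\Lambda(d,k):=\Bigl(\frac{k\sqrt d}{2}\Bigr)^d.
\]
For $1\leq q\leq n$, the inequality $q\log(n/q)\leq n-q$ gives
\begin{equation}
\log\frac{\Lambda(n,k)}{\Lambda(q,k)}
=(n-q)\log\frac{k\sqrt n}{2}+\frac q2\log\frac nq
\leq(n-q)\log(kn).
\label{eq:loss}
\end{equation}

\section{The counterexamples and their combinatorics}
\label{sec:counterexamples}

\begin{theorem}[Largest increase under vertex insertion]
\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for
all integers $d\geq3$ and $k\geq1$.
\begin{enumerate}[(a)]
\item There is an insertion pair $(P,Q)$ of lattice $(d,k)$-polytopes such that
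$Q$ has $d+3$ vertices and
\[
\PWidth(P)\leq\frac{k\exp(Cd^\theta\log d)}{\Lambda(d,k)},
\qquad
\PWidth(Q)\geq\frac{k}{d^{C}}.
\]
\item Every $d$-dimensional lattice $(d,k)$-polytope $R$ satisfies
\[
\frac{k}{2d\,\Lambda(d,k)}\leq\PWidth(R)\leq\sqrt2\,k.
\]
\end{enumerate}
Consequently,
\[
\exp(-2Cd^\theta\log d)\leq\frac{\rho(d,k)}{(k\sqrt d/2)^d}\leq3d.
\]
\end{theorem}

We first check that three dimensions and $d+3$ vertices are needed for any
increase at all.

\begin{proposition}[Cases where monotonicity holds]
\label{prop:minimal}
Let $(P,Q)$ be an insertion pair in $\R^d$. If $Q$ has $d+2$ vertices, or if
$d=2$, then $\delta(Q)\leq\delta(P)$.
\end{proposition}

\begin{proof}
In the first case $P$ is a simplex, so $\delta(P)=\dist(\conv A,\conv A')$ for
some partition $V(P)=A\cup A'$. The new vertex $v$ has a positive barycentric
coordinate at some vertex $u$, and by symmetry we may assume $u\in A'$. Take the
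affine function equal to $0$ on $A$, to $1$ on $A'\setminus\{u\}$, and to a
large positive number at $u$. It is positive at $v$. Hence $\conv A$ is a face
of $Q$, and
$\delta(Q)\leq\dist(\conv A,\conv(A'\cup\{v\}))\leq\delta(P)$.

Two disjoint polytopes in the plane have a closest pair of points one of which
is a vertex. For $d=2$ it follows that
$\delta(P)=\dist(u,\conv(V(P)\setminus\{u\}))$ for some $u\in V(P)$. The point
$u$ is a vertex of $Q$, and adding $v$ cannot increase this distance.
\end{proof}

We describe configurations of $d+3$ points by their Gale diagrams
\cite[Lecture~6]{ziegler1995}, in the following concrete form. Let $B$ be an
invertible $d\times d$ matrix and let $x,y\in\R^d$. Define points of $\R^d$ by
\begin{equation}
p_0=0,\qquad p_i=Be_i\quad(1\leq i\leq d),\qquad p_{d+1}=Bx,\qquad p_{d+2}=By,
\label{eq:points}
\end{equation}
and put $Q=\conv\{p_0,\ldots,p_{d+2}\}$. The \emph{Gale vectors} are
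\begin{equation}
\begin{aligned}
g_0&=(1-\one^\top x,\ 1-\one^\top y), &\qquad
g_i&=(x_i,y_i)\quad(1\leq i\leq d),\\
g_{d+1}&=(-1,0), & g_{d+2}&=(0,-1).
\end{aligned}
\label{eq:gale}
\end{equation}
An affine dependence is a vector $\lambda$ with $\sum_i\lambda_i=0$ and
$\sum_i\lambda_ip_i=0$. Since $B$ is invertible, these are exactly the vectors
$(\langle g_i,\xi\rangle)_i$ with $\xi\in\R^2$. Taking orthogonal complements,
we see that $s\in\R^{d+3}$ is the list of values of an affine function at
$p_0,\ldots,p_{d+2}$ if and only if $\sum_is_ig_i=0$.

A nonzero $s\geq0$ with $\sum_is_ig_i=0$ is a \emph{positive relation}. It is
\emph{minimal} if its support is minimal under inclusion. Call $(B,x,y)$
\emph{$K$-balanced} if
\begin{enumerate}[label=(G\arabic*)]
\item every open half-plane bounded by a line through the origin contains $g_i$
for at least two indices $i$, and
\item in every minimal positive relation, the ratio of any two nonzero entries
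is at most $K$.
\end{enumerate}

\begin{proposition}[Convex position]
\label{prop:vertices}
Under \textup{(G1)}, the points $p_0,\ldots,p_{d+2}$ are distinct vertices of
$Q$.
\end{proposition}

\begin{proof}
Fix $i$. The vectors $g_j$ with $j\neq i$ meet every open half-plane, so they
generate $\R^2$ as a cone. Writing $-\sum_{j\neq i}g_j$ as a nonnegative
combination of them gives a positive relation with support $\{j:j\neq i\}$. The
corresponding affine function vanishes at $p_i$ and is positive at every other
$p_j$.
\end{proof}

\section{Facial-distance certification}
\label{sec:certification}

The next two lemmas explain the jump. Two Gale vectors can point in almost the
same direction without violating (G2), and then they do no harm to $Q$. If the
point belonging to one of them is deleted, the remaining affine dependence has a
tiny coefficient at the other, and this forces a tiny facial distance.

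The first lemma sums normalized facet inequalities, as in
\cite[Theorem~4.1]{pw-calculus}.

\begin{lemma}[Lower bound after insertion]
\label{lem:after}
If $(B,x,y)$ is $K$-balanced, then
\[
\delta(Q)\geq\frac{1}{\sqrt d\,(d+3)\,K\,\lVert B^{-1}\rVert}.
\]
\end{lemma}

\begin{proof}
Let $F$ be a nonempty proper face and let $J=\{j:p_j\notin F\}$. An affine
function exposing $F$ gives a positive relation with support $J$. Every positive
relation is a sum of minimal ones: subtract the largest admissible multiple of a
minimal relation supported inside it, and use induction on the support. So each
$j\in J$ lies in the support of a minimal relation supported in $J$. Choose one
for each $j$, scale it so that its least nonzero entry is $1$, and let $s$ be
the sum of the chosen relations. By (G2),
\[
s_j=0\quad(j\notin J),\qquad 1\leq s_j\leq(d+3)K\quad(j\in J).
\]
There is $h\in\R^d$ with $\langle h,p_j\rangle+s_0=s_j$ for all $j$. This affine
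function vanishes on $F$ and is at least $1$ on $\conv(V(Q)\setminus F)$, so the
two sets are at distance at least $1/\lVert h\rVert$. Finally,
$B^\top h=(s_i-s_0)_{i=1}^d$ gives
$\lVert h\rVert\leq\lVert B^{-1}\rVert\sqrt d\,(d+3)K$.
\end{proof}

\begin{lemma}[Upper bound before insertion]
\label{lem:before}
Assume \textup{(G1)}. Let $\xi\in\R^2$ and $\lambda_i=\langle g_i,\xi\rangle$.
Suppose that $\lambda_{d+1}=-1$, and that $u$ and $w$ are indices with
$g_u\neq0$, $\lambda_u=0$ and $\lambda_w\neq0$. Put $P=\conv\{p_i:i\neq u\}$.
Then $(P,Q)$ is an insertion pair, and
\[
\delta(P)\leq|\lambda_w|\diam(P).
\]
\end{lemma}

\begin{proof}
Since $g_u\neq0$, the affine dependences of the $d+2$ points $p_i$, $i\neq u$,
are exactly the multiples of $\lambda$. Thus $\dim P=d$, and $(P,Q)$ is an
insertion pair by Proposition~\ref{prop:vertices}.

Change the sign of $\lambda$ if necessary so that $\lambda_w>0$. Let $\sigma$ be
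the sum of its positive entries. Then $\sigma\geq|\lambda_{d+1}|=1$. The set
$I=\{i\neq w:\lambda_i>0\}$ is nonempty, because $p_w$ is a vertex. Put $s_i=0$
for $i\in I$, put $s_w=\sigma/\lambda_w$, and put $s_i=1$ for every other
$i\neq u$. Then $\sum_{i\neq u}s_i\lambda_i=\sigma-\sigma=0$, so $s$ lists the
values of an affine function on $V(P)$. Hence $F=\conv\{p_i:i\in I\}$ is a
nonempty proper face of $P$. The dependence can be written as
\[
\sum_{j:\lambda_j<0}\frac{|\lambda_j|}{\sigma}\,p_j
=p+\frac{\lambda_w}{\sigma}(p_w-p),
\qquad\text{where}\quad
p=\sum_{i\in I}\frac{\lambda_i}{\sigma-\lambda_w}\,p_i\in F.
\]
The left side lies in $\conv(V(P)\setminus F)$ and is within
$\lambda_w\diam(P)$ of $p$.
\end{proof}

The universal bounds follow from Cramer's rule and Hadamard's inequality, as do
the related bounds in \cite{gs1984,dp2026}. Centering the columns gives the
factor $2^d$ for every face and every $k$.

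\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The upper bound is \eqref{eq:diameter} with $\diam(R)\leq k\sqrt d$.

For the lower bound, let $F$ be a nonempty proper face of $R$. The system
\[
\langle h,p\rangle+h_0\leq0\quad(p\in V(F)),\qquad
\langle h,p\rangle+h_0\geq1\quad(p\in V(R)\setminus F)
\]
is feasible and has rank $d+1$, so its solution set has a vertex $(h,h_0)$. This
vertex solves a square system with a $0/1$ right side and a nonsingular integer
matrix $\Gamma$ whose rows have the form $(p^\top,1)$. By Cramer's rule,
$|h_j|\leq|\det\Gamma_j|$ for $1\leq j\leq d$, where $\Gamma_j$ has the right
side in column $j$. Subtract multiples of the all-ones column so that column $j$
has entries $\pm1/2$ and the other $d-1$ coordinate columns have entries in
$[-k/2,k/2]$. Hadamard's inequality now gives
\[
\lVert h\rVert
\leq\sqrt d\,\frac{k^{d-1}(d+1)^{(d+1)/2}}{2^d}
\leq\sqrt{e\,d(d+1)}\,\frac{\Lambda(d,k)}{k}
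\leq\frac{2d\,\Lambda(d,k)}{k}.
\]
The distance from $F$ to $\conv(V(R)\setminus F)$ is at least
$1/\lVert h\rVert$.
\end{proof}

\section{Well-conditioned matrices with a large denominator}
\label{sec:matrices}

Lemma~\ref{lem:after} needs a matrix with a small inverse, while
Lemma~\ref{lem:before} needs a tiny nonzero number. We obtain that number as a
fractional part. Say that an invertible integer matrix $T$ has \emph{full
denominator} if there is an integer vector $a$ such that the last coordinate of
$T^{-1}a$ equals $1/|\det T|$. This property is preserved under left
multiplication by a unimodular matrix, and under right multiplication by a
unimodular matrix with last row $(0,\ldots,0,1)$.

\begin{proposition}[Nearly extremal matrices with full denominator]
\label{prop:matrix}
There is an absolute constant $c\geq1$ with the following property. For all
$n\geq3$ and $k\geq1$, there is a matrix $T\in\{0,\ldots,k\}^{n\times n}$ of the
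form $\diag(I_2,T')$ that has full denominator and satisfies
\[
\lVert T^{-1}\rVert\leq(kn)^c,
\qquad
|\det T|\geq\Lambda(n,k)\exp\bigl(-c\,(n^\theta+\log(kn))\log(kn)\bigr).
\]
\end{proposition}

The starting point is Paley's quadratic-residue matrix \cite{paley1933}. A
change along one cyclic diagonal keeps its determinant large and makes its
cokernel almost cyclic.

\begin{lemma}[A perturbed Paley matrix]
\label{lem:paley}
For every prime $q\geq37$ and every $k\geq1$, there is an invertible
$M\in\{0,\ldots,k\}^{q\times q}$ such that
\[
\lVert M^{-1}\rVert\leq1,\qquad|\det M|\geq\Lambda(q,k)\,e^{-6\sqrt q},
\]
and the group $\Z^q/M\Z^q$ is generated by three elements.
\end{lemma}

\begin{proof}
Let $\Pi$ be the cyclic shift matrix of order $q$, and let $S=\sum_r\Pi^r$,
where $r$ runs over the nonzero squares modulo $q$. Put
\[
M=kS-\Pi.
\]
Since $1$ is a square, the entries of $M$ lie in $\{0,k-1,k\}$.

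The Fourier basis diagonalizes $\Pi$, $S$ and $M$. By the evaluation of
quadratic Gauss sums, the eigenvalues of $S$ are $(q-1)/2$ and
$(-1\pm\sqrt{q^*})/2$, where $q^*=\pm q\equiv1\pmod4$. Every eigenvalue of $M$
therefore has modulus at least
\[
\frac{k(\sqrt q-1)}2-1\geq\frac{k\sqrt q}{2}\Bigl(1-\frac3{\sqrt q}\Bigr)\geq1.
\]
Both estimates follow, because $M$ is normal and $1-t\geq e^{-2t}$ for
$0\leq t\leq1/2$.

The list of eigenvalues also shows that $f(kS)=0$ for the monic integer cubic
\[
f(t)=\Bigl(t-\frac{k(q-1)}2\Bigr)\Bigl(t^2+kt+\frac{k^2(1-q^*)}4\Bigr).
\]
As $S$ and $M$ commute, $f(\Pi)=f(kS-M)$ is $M$ times an integer matrix. The
vectors $\Pi^je_1$ form the standard basis of $\Z^q$. Division of $t^j$ by $f$
shows that each of them is congruent modulo $M\Z^q$ to an integer combination of
$e_1$, $\Pi e_1$ and $\Pi^2e_1$.
\end{proof}

We also use the standard device of simulating a large coefficient by repeated
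doubling. For $L\geq1$, let $G=G_L$ be the $3L\times3L$ matrix given by
\[
(G\zeta)_{3j+1}=\zeta_{3j-1}+\zeta_{3j}+\zeta_{3j+1},\quad
(G\zeta)_{3j+2}=\zeta_{3j+1}+\zeta_{3j+2},\quad
(G\zeta)_{3j+3}=\zeta_{3j+1}+\zeta_{3j+3}
\]
for $0\leq j<L$, with $\zeta_{-1}=\zeta_0=0$. It is a lower triangular $0/1$
matrix with unit diagonal. Forward substitution gives
\begin{equation}
z:=G^{-1}e_1=(1,-1,-1,\ 2,-2,-2,\ \ldots,\ 2^{L-1},-2^{L-1},-2^{L-1})^\top.
\label{eq:register}
\end{equation}
In any column of $G^{-1}$, the first nonzero triple has entries of modulus at
most $1$, and the largest modulus at most doubles from one triple to the next.
Hence $\lVert G^{-1}\rVert\leq3L\,2^L$.

For an integer vector $w$ with entries in $[0,2^L)$, write
$w=\sum_{j<L}2^jw^{(j)}$ with $0/1$ vectors $w^{(j)}$. Let $[w]$ be the matrix
with $3L$ columns that has $w^{(j)}$ in column $3j+2$ and zeros elsewhere. Then
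\begin{equation}
[w]\,z=-w.
\label{eq:encoding}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}]
Let $L$ be the least integer with $2^L>kn^2+1$. If $n-18L-5$ is below a suitable
absolute constant, then $n=O(\log(kn))$ and $T=I_n$ works. Otherwise
\cite{bhp2001} gives a prime $q$ with
\[
37\leq q\leq n-18L-5,\qquad n-q=O(n^\theta+\log(kn)).
\]
Take $M$ from Lemma~\ref{lem:paley} and put $D=|\det M|$. By \eqref{eq:loss},
$D$ satisfies the bound required of $|\det T|$. We enlarge $M$ in three steps,
none of which changes the absolute value of the determinant.

\emph{Step 1: obtaining full denominator.}
Since $\Z^q/M\Z^q$ has three generators, the Smith normal form of $M$ is
\[
M=U_1\Delta U_2,\qquad\Delta=\diag(1,\ldots,1,r_1,r_2,r_3),
\]
with $U_1,U_2$ unimodular, $r_i\geq1$, and $r_1r_2r_3=D$. Let $J$ consist of the
last three columns of $I_q$. Let $N$ be the $3\times3$ matrix with $Ne_1=e_2$,
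$Ne_2=e_3$ and $Ne_3=0$. Define
\[
T_0=\begin{bmatrix}\Delta&JN\\-J^\top&I_3\end{bmatrix},
\qquad
\Sigma=I_3+\diag(r_1,r_2,r_3)^{-1}N.
\]
The Schur complement of $\Delta$ in $T_0$ is $\Sigma$. It has determinant $1$,
entries in $[0,1]$, and $\lVert\Sigma^{-1}\rVert\leq3$. In particular
$\det T_0=D$. Moreover,
\[
T_0\begin{bmatrix}J\gamma\\\gamma\end{bmatrix}
=\begin{bmatrix}Je_1\\0\end{bmatrix}
\qquad\text{for}\quad
\gamma=\Bigl(\frac1{r_1},\,-\frac1{r_1r_2},\,\frac1D\Bigr)^{\!\top}.
\]
Thus $T_0$ has full denominator, and so does
\begin{equation}
T_1:=\diag(U_1,I_3)\,T_0\,\diag(U_2,I_3)
=\begin{bmatrix}I&0\\X_0&I\end{bmatrix}
 \begin{bmatrix}M&0\\0&\Sigma\end{bmatrix}
 \begin{bmatrix}I&Y_0\\0&I\end{bmatrix},
\label{eq:factorization}
\end{equation}
where $X_0=-J^\top U_2M^{-1}$ and $Y_0=M^{-1}U_1JN$.

\emph{Step 2: reducing the border.}
In \eqref{eq:factorization}, replace $X_0$ and $Y_0$ by their entrywise
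fractional parts $X$ and $Y$. The result is
\[
T_2=\begin{bmatrix}M&MY\\XM&XMY+\Sigma\end{bmatrix}
=\begin{bmatrix}I&0\\X-X_0&I\end{bmatrix}T_1
 \begin{bmatrix}I&Y-Y_0\\0&I\end{bmatrix}.
\]
The second expression shows that $T_2$ is an integer matrix with full
denominator and $|\det T_2|=D$. The first shows that its entries lie in
$[0,kq^2+1]\subset[0,2^L)$. Since $\lVert X\rVert,\lVert Y\rVert\leq\sqrt{3q}$,
the block factorization gives $\lVert T_2^{-1}\rVert\leq3(1+\sqrt{3q})^2$.

\emph{Step 3: encoding the border.}
Put $f_j=e_{q+j}\in\R^{q+3}$ for $j=1,2,3$. Let $w_j$ be column $q+j$ of $T_2$,
and let $u_j^\top$ be row $q+j$ with its last three entries set to zero. Then
\[
T_2=\diag(M,0)+\sum_{j=1}^3\bigl(w_jf_j^\top+f_ju_j^\top\bigr).
\]
With $e_1\in\R^{3L}$, define the $0/1$ matrices
\begin{align*}
H&=\diag(G,G,G,G^\top,G^\top,G^\top),\\
A_1&=\bigl(\,[w_1]\ \ [w_2]\ \ [w_3]\ \ f_1e_1^\top\ \ f_2e_1^\top\ \
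      f_3e_1^\top\,\bigr),\\
A_2&=\bigl(\,f_1e_1^\top\ \ f_2e_1^\top\ \ f_3e_1^\top\ \ [u_1]\ \ [u_2]\ \
      [u_3]\,\bigr)^{\!\top}.
\end{align*}
By \eqref{eq:encoding}, $A_1H^{-1}A_2=-\sum_j(w_jf_j^\top+f_ju_j^\top)$.
Therefore
\[
T_3:=\begin{bmatrix}H&A_2\\A_1&\diag(M,0)\end{bmatrix}
=\begin{bmatrix}I&0\\A_1H^{-1}&I\end{bmatrix}
 \begin{bmatrix}H&0\\0&T_2\end{bmatrix}
 \begin{bmatrix}I&H^{-1}A_2\\0&I\end{bmatrix}.
\]
The entries of $T_3$ lie in $\{0,\ldots,k\}$, and $|\det T_3|=D$. The inverse of
each of the three factors has norm at most $(kn)^{O(1)}$. The lower right block
of $T_3^{-1}$ is $T_2^{-1}$, so $T_3$ has full denominator. Its order is
$q+3+18L\leq n-2$, and the matrix $T=\diag(I,T_3)$ of order $n$ has all the
required properties.
\end{proof}

\section{Evaluation of the two families}
\label{sec:evaluation}

We now prove Theorem~\ref{thm:main}(a), with $c$ as in
Proposition~\ref{prop:matrix}. One family covers $k<800d^{c+3}$ and includes the
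$0/1$ case. A second family covers larger $k$ and attains the exact exponent of
$k$.

\subsection{Small coordinates}

Suppose that $k<800d^{c+3}$. Let $L$ be the least integer with $2^L>2kd$, and
put $n=d-6L$. Then $3\leq L=O(\log d)$.

The inequality $n<3$ holds for only finitely many pairs $(d,k)$ in this range.
For those, take $P=\conv\{0,e_1,\ldots,e_d,e_1+e_2\}$, insert $e_1+e_3$, and
choose $C$ large enough. From now on let $n\geq3$.

Take $T$ from Proposition~\ref{prop:matrix} for $(n,k)$, and put $D=|\det T|$.
By \eqref{eq:loss},
\begin{equation}
D\geq\Lambda(d,k)\exp\bigl(-O(d^\theta\log d)\bigr).
\label{eq:D-small}
\end{equation}
The lattice $T^{-1}\Z^n$ contains a vector with last coordinate $1/D$. Its first
coordinate is an integer, because $T=\diag(I_2,T')$. Adding an integer vector,
we obtain $\alpha\in T^{-1}\Z^n$ with
\[
\alpha\in[1,2]^n,\qquad\alpha_1=1,\qquad\alpha_n=1+\frac1D.
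\]
The integer vectors $T\alpha$ and $T\one$ have entries in
$[0,2kn]\subset[0,2^L)$. With $G=G_L$ and $z$ as in \eqref{eq:register}, set
\[
B=\begin{bmatrix}G&0&0\\0&G&0\\{}[T\alpha]&[T\one]&T\end{bmatrix},
\qquad
x=\begin{bmatrix}z\\0\\\alpha\end{bmatrix},
\qquad
y=\begin{bmatrix}0\\z\\\one\end{bmatrix}.
\]
By \eqref{eq:encoding}, $Bx=e_1$ and $By=e_{3L+1}$. All the points
\eqref{eq:points} therefore lie in $\{0,\ldots,k\}^d$. Inverting the block
triangular matrix gives $\lVert B^{-1}\rVert\leq d^{O(1)}$.

Since $\one^\top z=1-2^L$, the Gale vectors \eqref{eq:gale} are
\begin{align*}
\text{on the axes:}&\quad(z_j,0),\quad(0,z_j),\quad(-1,0),\quad(0,-1);\\
\text{in the open positive quadrant:}&\quad(\alpha_i,1),\quad
g_0=(2^L-\one^\top\alpha,\ 2^L-n).
\end{align*}
Every nonzero coordinate here has modulus in $[1,2^L]$; for $g_0$ this uses
$2^L\geq2n+1$. Each of the four open half-axes carries at least $L$ Gale
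vectors, so (G1) holds.

Consider a minimal positive relation. If it uses only vectors on the axes, then
it consists of two oppositely directed vectors, and its entries have ratio at
most $2^L$. Otherwise it uses a vector $(a_1,a_2)$ in the positive quadrant. To
cancel both coordinates, it must also use vectors $(-b_1,0)$ and $(0,-b_2)$ with
$b_1,b_2>0$. These three vectors already carry the positive relation
$(1,a_1/b_1,a_2/b_2)$, so by minimality the given relation is a multiple of this
one. Hence (G2) holds with $K=4^L$. Both $K$ and $k$ are at most $d^{O(1)}$, so
Lemma~\ref{lem:after} gives
\[
\delta(Q)\geq k\,d^{-O(1)}.
\]

Finally, $g_{6L+1}=(1,1)$ and $g_d=(1+1/D,1)$. Apply Lemma~\ref{lem:before} with
$\xi=(1,-1)$, $u=6L+1$ and $w=d$. It gives an insertion pair with
\[
\delta(P)\leq\frac{k\sqrt d}{D}.
\]
Together with \eqref{eq:D-small}, this proves Theorem~\ref{thm:main}(a) for
$k<800d^{c+3}$.

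\subsection{Large coordinates}

Suppose that $k\geq800d^{c+3}$, and put
\[
m=\Bigl\lfloor\frac{k}{1+2/d}\Bigr\rfloor\geq\frac k2\geq400\,d^{c+3}.
\]
Take the $0/1$ matrix $T=(t_1\ \cdots\ t_d)$ that Proposition~\ref{prop:matrix}
gives for the parameters $(d,1)$, and put $D=|\det T|$. Then $t_1=e_1$,
$t_2=e_2$, $\lVert T^{-1}\rVert\leq d^c$, and
\begin{equation}
k^dD\geq\Lambda(d,k)\exp\bigl(-O(d^\theta\log d)\bigr).
\label{eq:D-large}
\end{equation}
Choose $a\in\Z^d$ with $(T^{-1}a)_d=1/D$. After subtracting integer multiples of
$t_1,\ldots,t_{d-1}$, we may assume $T^{-1}a\in[0,1]^d$, and hence
$a\in[0,d]^d$. By Cramer's rule, $\det(t_1\ \cdots\ t_{d-1}\ a)=\pm1$. Define
\[
B=mT+E,\qquad E=(t_2\ \cdots\ t_{d-1}\ \ a\ \ 0).
\]
From $t_1$ and the columns $p_1,\ldots,p_{d-1}$ of $B$, we recover
$t_2,\ldots,t_{d-1},a$ one after another as the integer combinations
$p_i-mt_i$. So $p_1,\ldots,p_{d-1},t_1$ is a basis of $\Z^d$, and Cramer's rule
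gives
\begin{equation}
(B^{-1}t_1)_d=\pm\frac1{\det B}.
\label{eq:tiny}
\end{equation}
We have $\lVert E\rVert\leq d^2$, and thus
$\lVert m^{-1}T^{-1}E\rVert\leq1/(2d)$. It follows that
\begin{equation}
\lVert B^{-1}\rVert\leq\frac{2d^c}{m},
\qquad
|\det B|\geq m^dD\Bigl(1-\frac1{2d}\Bigr)^d\geq\frac{k^dD}{2e^3}.
\label{eq:B-large}
\end{equation}
The last step uses $k/m\leq(1+2/d)(1+1/d)$.

Put $\eta=\frac12+\frac{d-2}{2d^2}$, which lies in $(\frac12,1)$, and let
\[
x^*=e_1+e_2,\qquad y^*=(\eta,\eta,-d^{-2},\ldots,-d^{-2})^\top.
\]
Note that $\one^\top y^*=1$. With ceilings taken coordinatewise, define
\[
x=x^*+B^{-1}t_1,\qquad y=B^{-1}\lceil By^*\rceil.
\]
The points \eqref{eq:points} are integral. The coordinates of $p_0,\ldots,p_d$
lie in $[0,m+d]$. Those of $p_1+p_2$ and of $p_{d+1}=(m+1)(e_1+e_2)+Ee_2$ lie in
$[0,m+d+1]$. Those of
\[
p_{d+2}=\Bigl\lceil\eta(p_1+p_2)-d^{-2}\sum_{i=3}^dp_i\Bigr\rceil
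\]
therefore lie in $[-m/d-1,\ m+d+1]$. This last interval has length at most
$m(1+2/d)\leq k$. An integer translation, which does not affect facial
distances, thus moves all the points into $\{0,\ldots,k\}^d$.

The Gale vectors of $(B,x^*,y^*)$ form three classes, each with at least two
indices:
\[
g^*_1=g^*_2=(1,\eta);\qquad
g^*_0=g^*_{d+1}=(-1,0);\qquad
g^*_3=\cdots=g^*_d=(0,-d^{-2}),\ \ g^*_{d+2}=(0,-1).
\]
Their three rays cut the plane into sectors with angles between $90^\circ$ and
$154^\circ$. By \eqref{eq:B-large}, the $\ell_1$ norms of $x-x^*$ and $y-y^*$
are at most $d\lVert B^{-1}\rVert\leq1/(200d^2)$. Hence
$\lVert g_i-g_i^*\rVert\leq1/(100d^2)$ for every $i$. So each $g_i$ has length
in $[1/(2d^2),2]$ and makes an angle of less than $1^\circ$ with its ray.

Every direction is within $77^\circ$ of one of the three rays. Every open
half-plane therefore contains a whole class, which proves (G1). Any two classes
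lie in a common open half-plane, whereas one vector from each class gives a
triangle with the origin in its interior. The minimal positive relations are
thus supported on these triples. Up to scaling, their entries are the numbers
$|\det(g_i,g_j)|$ for the three pairs in the triple. The angle of such a pair
lies between $88^\circ$ and $156^\circ$, so its sine exceeds $1/3$. The entries
consequently lie in $[1/(12d^4),4]$, and (G2) holds with $K=48d^4$.
Lemma~\ref{lem:after} and \eqref{eq:B-large} give
\[
\delta(Q)\geq k\,d^{-O(1)}.
\]

Apply Lemma~\ref{lem:before} with $\xi=(1,0)$, $u=d+2$ and $w=d$. Since
$d\geq3$, we have $x_d^*=0$, so $|\lambda_d|=1/|\det B|$ by \eqref{eq:tiny}. We
obtain an insertion pair with
\[
\delta(P)\leq\frac{k\sqrt d}{|\det B|}\leq\frac{2e^3\,k\sqrt d}{k^dD}.
\]
In view of \eqref{eq:D-large} and \eqref{eq:equivalence}, this completes the
proof of Theorem~\ref{thm:main}. \qed

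\section{Consequences, scope, and attribution}
\label{sec:discussion}

\paragraph{What the examples resolve.}
Restricting the conjecture to $0/1$-polytopes does not rescue it, even
approximately. If $\PWidth(Q)\leq f(d)\PWidth(P)$ holds for all $0/1$ insertion
pairs, then $f(d)\geq d^{d/2}2^{-d-o(d)}$. Nor is there a constant $A$ for which
$\PWidth(P)\geq(\PWidth(Q)/d)^A$ always holds. Diameters of $0/1$-polytopes lie
between $1$ and $\sqrt d$, so the same statements apply to the ratio of width to
diameter. Forbidding a single feasible $0/1$ point can thus turn a polynomial
condition number into a superexponential one.

\paragraph{Two explicit instances.}
For $d=3$, the second family can be run with $T=I_3$, $a=e_3$ and $m=9r$ for a
large integer $r$. Then $P$ has the vertices
\[
(0,0,0),\quad(9r,1,0),\quad(0,9r,1),\quad(0,0,9r),\quad(9r+1,9r+1,1),
\]
and inserting $(5r,5r+1,1-r)$ multiplies the width by $\Theta(r^3)$. By
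Theorem~\ref{thm:main}(b), this is the optimal order for integer points of size
$O(r)$ in $\R^3$.

The lower bound in Theorem~\ref{thm:main} is uninformative when $d$ and $k$ are
both small, but $\rho(d,k)\geq\sqrt2$ for all $d\geq3$ and $k\geq1$. To see
this, let $Q=[0,1]^d$, whose width is $1/\sqrt d$ \cite{lj2015}, and obtain $P$
by deleting the origin. The segment $[e_1,e_2]$ is an edge of the facet
$\conv\{e_1,\ldots,e_d\}$ of $P$. Its midpoint has squared distance $1/(4d-6)$
from
\[
\frac{(d-1)(e_1+e_2)+e_3+\cdots+e_d}{2d-3},
\]
which is a convex combination of other vertices of $P$. The ratio of the widths
is therefore at least $\sqrt{4-6/d}\geq\sqrt2$.

\paragraph{Kissing polytopes.}
Let $\varepsilon(d,k)$ be the smallest distance between two disjoint lattice
$(d,k)$-polytopes. It is attained by opposite faces of a $d$-dimensional lattice
$(d,k)$-simplex \cite[equation~(1)]{dp2026}. Hence it equals the minimum of
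$\delta$ over $d$-dimensional lattice $(d,k)$-polytopes, and
Theorem~\ref{thm:main} gives
\[
\varepsilon(d,k)=\frac{2^d}{k^{d-1}d^{d/2}}\exp\bigl(O(d^\theta\log d)\bigr)
\qquad(d\geq3,\ k\geq1).
\]
For comparison, Deza and Pournin \cite[Theorem~1.2]{dp2026} proved
$\varepsilon(d,k)\geq k^{1-d}d^{-d/2}$. Deza, Onn, Pokutta and Pournin
\cite[Theorem~3.1]{dopp2024} proved
$\varepsilon(d,k)\leq\sqrt{bs}\,(k(b-1))^{-s}$ when $d=b(s+1)$ and $b\geq4$.

\paragraph{What the examples do not resolve.}
A factor $\exp(O(d^\theta\log d))$ separates our upper and lower bounds, and we
have not optimized the exponent $C$ in the bound for $Q$. The theorem concerns
the constant in the Frank--Wolfe rate estimates. It gives no lower bound on the
running time of any algorithm.

\paragraph{Attribution.}
The failure of monotonicity is due to Zhao \cite{zhao2026}, and the
unboundedness of the factor to Pe\~na and Wirth \cite{pw-subtle}. The scale
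$d^{d/2}$ is familiar from ill-conditioned $0/1$ matrices. Following a question
of Graham and Sloane \cite{gs1984}, Alon and V\~u \cite{av1997} constructed
$0/1$-simplices with an altitude of at most $4^{d+o(d)}d^{-d/2}$. They extended
a construction of H\aa stad \cite{hastad1994}, which reaches the scale
$d^{d/2}2^{-d-o(d)}$ for threshold weights when $d$ is a power of two.
Rademacher and Shu \cite{rs2022} related such simplices to Frank--Wolfe
condition numbers. A construction related to Section~\ref{sec:matrices} appears
in \cite[Lemma~6.8]{hankel2026}, where Hadamard blocks give $0/1$ matrices with
a prescribed determinant and a minor of absolute value one. None of these
constructions is used in our proofs. The contribution of
Theorem~\ref{thm:main} is that a single vertex can remove nearly extremal
flatness, for every $d\geq3$ and every $k$.

\section{Conclusion}
\label{sec:conclusion}

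Up to factors subexponential in $d$, the pyramidal widths of $d$-dimensional
lattice $(d,k)$-polytopes range from $k\,(k\sqrt d/2)^{-d}$ to $k$. One vertex
insertion can cross this entire range, even for $0/1$-polytopes with $d+3$
vertices.

Two questions remain. Is $\rho(d,k)$ within a polynomial factor in $d$ of
$k/\varepsilon(d,k)$? Can a superexponential jump end at a $0/1$-polytope whose
width has order $1/\sqrt d$, like that of the cube?

\section{Disclosure}
\label{sec:disclosure}

This paper was written by an AI system. The proofs do not rely on machine
computation, and they have not been independently refereed.

\end{document}
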